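\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{Worst-Case Costs of Optimistic Parallelization:\\
A Threshold at Conflict Ratio $1/2$ and\\
a Square-Root-Logarithmic Loss of Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimistic runtime launches tasks without knowing which of them conflict, and
rolls back the losers. Versaci and Pingali proposed to allocate processors so
that a fixed fraction $\rho$ of the launches abort, and gave a heuristic
controller. We determine, up to logarithmic factors, the worst-case expected
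time that any fixed target $\rho\neq1/2$ allows. Tasks are unordered and take
unit time. Commits may create tasks adaptively, but no new conflict arises
between existing tasks. The scheduler knows a bound $N$ on the number of tasks.
The \emph{span} $S$ is the largest sum of conflict degree plus one along a chain
of task creations. If the conflicts were known, $P$ processors would finish in
$N/P+S$ steps.

Suppose that each step reveals the conflicts among the tasks launched in it.
With unlimited processors there is a threshold at $\rho=1/2$. Above it, time
$O(S\log N)$ is achievable. Below it, every scheduler needs time
$\Omega(\min\{N,S^2\})$ on some program, and a version of Versaci and Pingali's
Recurrence~A comes within a factor $O(\log N)$ of this bound. If an aborted task
learns only which task defeated it, time $\Omega(S^2/\log S)$ is needed for every
$\rho<1$, once $N$ is a large enough power of $S$.

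When at most $P$ tasks can be launched at once, all conflicts among them are
revealed, and no ratio is imposed, we achieve expected time
$O(\sqrt{\log N\log\log N}\cdot N/P+S\log^4N)$. A factor
$\Omega(\sqrt{\log N}/\log\log N)$ on $N/P$ is unavoidable in the worst case,
even if $S$ is smaller than $N/P$ by any fixed power of $\log N$.
\end{abstract}

\noindent{\bf Keywords}: Optimistic parallelization, Processor allocation,
Conflict ratio, Work and span, Contention management, Lower bounds.

\section{Introduction}

In many irregular algorithms the tasks, and the conflicts between them, become
known only as the computation unfolds. Systems such as Galois~\cite{Tao} run
these tasks speculatively and undo those that interfere. Launching too few tasks
leaves parallelism unused, while launching too many wastes work. Versaci and
Pingali~\cite{VP} modeled this \emph{processor allocation} problem with a
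conflict graph, and proposed to hold the fraction of aborted tasks near a target
$\rho$, typically between $20\%$ and $30\%$. They bounded the conflicts in a
single step by extending Tur\'an's theorem, and tested a controller by simulation
on fixed graphs. Their analysis does not say how long a program takes under such
a controller, or whether another scheduler could be much faster.

Without conflicts, such questions have classical answers. Greedy
scheduling~\cite{Graham} and work stealing~\cite{BL} take time proportional to
the work per processor plus the critical path, and feedback controllers keep the
waste small as well~\cite{ALHH}. With conflicts, the closest results concern
transactional memory. Attiya et al.~\cite{AEST} bound competitive ratios in terms
of the number of shared objects. Schneider and Wattenhofer~\cite{SW} commit a
transaction with $d$ conflicts in time $O((d+1)\log N)$ with high probability,
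and Sharma, Estrade and Busch~\cite{SEB} extend this to threads that run
sequences of transactions. These results bound the time, but not the number of
aborts. Alistarh et al.~\cite{ABKN} bound wasted work for a fixed, randomly
permuted set of tasks with explicit dependencies. Few attempts per participant
are known to suffice on a single shared channel~\cite{BKPY} and for coloring a
static network~\cite{Sleep}. We know of no earlier result that bounds both time
and aborts near-optimally when the conflict graph is unknown and grows during the
execution.

\emph{This paper gives nearly matching upper and lower bounds for that setting.}
They concern the worst case over programs with at most $N$ unit-time, unordered
tasks and span at most $S$, in which conflicts arise only when a task is created
(Section~\ref{sec:model}). We say that feedback is \emph{full} if a step reveals
all the conflicts among the tasks launched in it.

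\begin{itemize}
\item With full feedback and unlimited processors, we give a scheduler that
launches each task $2+\eps$ times on average and, with high probability, commits
every task of degree $d$ within $O_\eps(d+\log N)$ steps of its creation. The
constant $2$ is optimal: a conflict ratio fixed below $1/2$ forces time
$\Omega(\min\{N,S^2\})$ (Sections~\ref{sec:half} and~\ref{sec:calendar}).
\item With unlimited processors, we prove that a version of Recurrence~A
of~\cite{VP} is optimal up to logarithmic factors among \emph{all} schedulers
when $\rho<1/2$. It is so for every $\rho$ if aborted tasks learn only who
defeated them and $N$ is a large enough power of $S$
(Sections~\ref{sec:hidden} and~\ref{sec:recA}).
\item With full feedback and at most $P$ tasks per step, we show that the
analogue of Graham's bound fails, even if polylogarithmic factors on $S$ are
allowed. The factor that must be lost on $N/P$ is $(\log N)^{1/2+o(1)}$
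(Sections~\ref{sec:hidden} and~\ref{sec:pools}).
\end{itemize}

Our schedulers borrow several known devices: random delays~\cite{LMR,SEB}, an
inspection run before the real one~\cite{SMC}, size estimation from order
statistics~\cite{Cohen}, and binary search over scales of
contention~\cite{Willard}. The new difficulty is to learn how long a task should
wait while launching it, and the tasks that it might conflict with, only a few
times.

\section{Modeling Optimistic Execution}
\label{sec:model}

We follow~\cite{VP}. At step $t$ the $n_t$ \emph{pending} tasks are the nodes of
a computations/conflicts (CC) graph $G_t$. The scheduler sees the nodes but not
the edges. It launches a set of $m_t$ pending tasks, where $1\le m_t\le P$ and we
allow $P=\infty$. These are examined in uniformly random order. A task
\emph{aborts} if a neighbor has already committed in this step, and otherwise it
\emph{commits} and leaves the graph. Let $k_t$ be the number of aborts and
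$r_t=k_t/m_t$. In~\cite{VP} the launched set is a uniform sample and only its
size is controlled. Here the scheduler may choose any set. When one of our
algorithms calls for launching an empty set, that step is skipped.

After each step the program may delete edges and create tasks. A new task has a
\emph{parent}, which is one of the tasks that have just committed, and arbitrary
edges to pending tasks and to other new tasks. No edge is ever added between two
existing tasks. The program is an adaptive adversary: it sees everything that has
happened, but not the scheduler's private or future random choices. In
particular, it can create a task when the last of several predecessors commits.
Tasks are ordered by age, with ties broken by their labels.

We consider two kinds of feedback. In both, the scheduler learns the commit order
and which tasks committed.
\begin{itemize}
\item With \emph{full feedback} it also learns the subgraph induced by the
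launched tasks.
\item With \emph{aborter feedback} it also learns, for each aborted task, the
first of its neighbors that committed in that step.
\end{itemize}

\begin{remark}
If a commit gives an old task new conflicts with other old tasks, we can delete
the edges of that task and create a fresh copy. The copy then counts as a task.
As in~\cite{VP}, conflicts are visible only between tasks that run together, and
the scheduler's own bookkeeping is not charged.
\end{remark}

\subsection{Optimization Goal}

An execution has $n\ge1$ tasks, takes $T$ steps and does \emph{work}
$W=\sum_t m_t$. The \emph{conflict ratio} of a scheduler on a program is
\[
\frac{\E\sum_t k_t}{\E W}=1-\frac{\E n}{\E W}.
\]
Let $d_v$ be the largest degree of $v$ while it is pending. A \emph{chain} is a
sequence of tasks in which each is the parent of the next. The \emph{span} is the
maximum over chains of $\sum_v(d_v+1)$. An \emph{$(N,S)$-program} has at most $N$
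tasks and span at most $S$ in every execution, where $2\le S\le N$. Our
schedulers need to know at most $N$ and $P$. The lower bounds hold even if $S$ is
known too.

The \emph{latency} of a task is the number of steps at whose start it is pending.
Take a task that commits in the last step, and call the chain of all its
ancestors and itself the \emph{critical chain}. Then $T$ is the sum of the
latencies on the critical chain. Every step commits a task, so $T\le N$ always.

The span is the right yardstick when conflicts are known, by Graham's
argument~\cite{Graham}.

\begin{proposition}
A scheduler that sees $G_t$ can run every $(N,S)$-program without aborts in at
most $N/P+S$ steps.
\end{proposition}
\begin{proof}
Build an independent set greedily, oldest task first, stopping at $P$ tasks. At
most $N/P$ steps launch $P$ tasks. In every other step the pending task $v$ of
the critical chain commits or loses an older neighbor. It has at most $d_v$ older
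neighbors and never gains one.
\end{proof}

The two terms are necessary for $N$ isolated tasks and for a clique of size $S$,
respectively. Our goal is to measure how much is lost when $G_t$ is hidden.

\begin{theorem}\label{thm:threshold}
Let $P=\infty$ and fix $\rho\in(0,1)$. Among the schedulers with conflict ratio
at most $\rho$ on all $(N,S)$-programs, let $T^*$ be the best possible worst-case
expected time on these programs. With constants depending on $\rho$:
\begin{enumerate}
\item[(i)] If $\rho>1/2$ and feedback is full, then $S\le T^*\le O(S\log N)$.
\item[(ii)] If $\rho<1/2$, then with either kind of feedback
\[
\Omega(\min\{N,S^2\})\le T^*\le O(\min\{N,S^2\log N\}).
\]
\item[(iii)] With aborter feedback, if $N\ge S^{b+2}$ where
$b=\lceil16/(1-\rho)\rceil$, then
\[
\Omega(S^2/\log S)\le T^*\le O(S^2\log N).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cap}
Let $P$ be finite and feedback full, with no constraint on the conflict ratio.
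\begin{enumerate}
\item[(i)] There is a scheduler that runs every $(N,S)$-program, $N\ge4$, in
expected time
\[
O\Bigl(\sqrt{\log N\log\log N}\,\Bigl(\frac NP+S\log^3N\Bigr)\Bigr).
\]
\item[(ii)] For every fixed integer $a\ge0$ and all large $P$, there are
$N=P^{1+o(1)}$ and $S\le N/(P\log^aN)$ such that every scheduler needs expected
time
\[
\Omega\Bigl(\frac{\sqrt{\log N}}{\log\log N}\cdot\frac NP\Bigr)
\]
on some $(N,S)$-program.
\end{enumerate}
\end{theorem}

Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the
upper bounds. We use the following Chernoff bounds~\cite{AS} for a sum $Y$ of
independent indicators:
\begin{equation}\label{eq:chernoff}
\Pr[Y\ge y]\le e^{-y/6}\quad\text{if }\E Y\le y/2,
\qquad
\Pr[Y\le y]\le e^{-y/4}\quad\text{if }\E Y\ge 2y.
\end{equation}

\section{Bounding the Exploitable Parallelism}
\label{sec:lower}

All our hard programs have the same form. Take a random graph $H$ on $M$ tasks
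with a nonempty set $K$ of \emph{keys}. The program consists of $D$ independent
samples of $(H,K)$, called \emph{generations}, with no edges between them.
Generation $g+1$ is created by the last key of generation $g$ to commit. If keys
have degree at most $\delta$ and all tasks have degree at most $\Delta$, the span
is at most
\begin{equation}\label{eq:span}
D(\delta+1)+\Delta.
\end{equation}
Let $\tau_g$ be the number of steps from the creation of generation $g$ to the
commit of its last key, so that $T\ge\sum_g\tau_g$.

Such a program is a mixture of deterministic programs. A lower bound on $\E T$
for the mixture therefore holds for one of them. A conflict ratio of at most
$\rho$ on each of them gives $\E W\le DM/(1-\rho)$ for the mixture.

To analyze generation $g$, we fix the earlier generations, the scheduler's random
choices, and a random ranking of all tasks for each step, which determines the
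commit order. We then consider the \emph{truncated run}, in which generation
$g+1$ is never created. It depends on $(H,K)$ only through the feedback, and it
makes the same launches as the true run during the $\tau_g$ steps in question.

\subsection{Conflict Ratios Below One Half}
\label{sec:half}

To find a few urgent tasks hidden in a large clique, a scheduler has to launch
nearly the whole clique. Unless it does so almost sequentially, nearly all of
these launches abort.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:threshold}(ii)]
Let $M=D=\lfloor\min\{S/2,\sqrt N\}\rfloor$, which we may assume large. The keys
are a uniformly random set of $\kappa=\lceil\sqrt M\rceil$ isolated tasks, and
the other tasks form a clique. By~\eqref{eq:span} this is an $(N,S)$-program.

In the truncated run, list the tasks of generation $g$ by the time of their first
launch, breaking ties by label. Even full feedback is determined by which of the
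tasks launched so far are keys. Hence the positions of the keys in the list form
a uniformly random $\kappa$-subset, and the last one has expected position
$\kappa(M+1)/(\kappa+1)\ge M-\sqrt M$.

All tasks up to this position are launched within the $\tau_g$ steps, during
which at most $\tau_g+\kappa$ tasks of the generation commit. So the generation
suffers at least $M-3\sqrt M-\E\tau_g$ aborts in expectation. The expected total
number of aborts is at most $\rho M^2/(1-\rho)$. Summing over $g$ gives
\[
\E T\ge M^2\Bigl(\frac{1-2\rho}{1-\rho}-\frac3{\sqrt M}\Bigr)=\Omega(M^2).
\qedhere
\]
\end{proof}

\subsection{Hiding the Keys}
\label{sec:hidden}

For the other two lower bounds, a key must be able to pass for an ordinary task
even after several launches. Fix $\theta\in(0,1]$ and probabilities $q_{uv}$.
Make each task a key independently with probability $1/2$. Given $K$, make each
pair $uv$ an edge independently, with probability $q_{uv}$ if neither task is a
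key and $\theta q_{uv}$ otherwise. We first need a lemma about this distribution.

\begin{lemma}\label{lem:hide}
Suppose that an algorithm adaptively asks whether pairs of tasks are edges of
$H$, and then outputs a set $X$ in which each task lies on at most $b$ of the
edges found. Then for every $y$,
\[
\Pr\bigl[\,|X|\ge y\text{ and }X\cap K=\emptyset\,\bigr]\le\exp(-y\theta^b/2).
\]
\end{lemma}
\begin{proof}
Fix the algorithm's random choices and the answers, which determine $X$. The
posterior probability $\pi(K)$ is proportional to the product, over the pairs
queried, of the probability of the answer given $K$. Turning a task into a key
multiplies the factor of each edge found at it by $\theta$ or by $1$, and does
not decrease the factor of any non-edge. Thus
$\pi(K\cup Y)\ge\theta^{b|Y|}\pi(K)$ whenever $K\cap X=\emptyset$ and
$Y\subseteq X$. Summing over all such $K$ and $Y$,
\[
1\ge(1+\theta^b)^{|X|}\Pr[X\cap K=\emptyset\mid\text{answers}].
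\]
Finally, $1+z\ge e^{z/2}$ for $z\in[0,1]$.
\end{proof}

In both applications the degree of a key is binomial with mean at most $1$. It is
at least $j$ with probability at most $1/j!$, so with probability $1-o(1)$ all
keys have degree at most $\delta=\log_2M$. Also with probability $1-o(1)$, there
is at least one key and there are at least $3M/8$ non-keys. A sample that has no
key, or violates the stated bounds $\delta$ and $\Delta$, is replaced by $M$
isolated keys. This makes~\eqref{eq:span} hold in every execution, and changes
the probability of each event concerning one generation by $o(1)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:threshold}(iii)]
We may assume that $S$ is large. Let $\Delta$ be the largest multiple of $8$ not
exceeding $S/2$, and let $M=\Delta^{b+1}$ and $\theta=1/\Delta$. Split the tasks
into groups of size $\Delta$, with $q_{uv}=1$ inside a group and $q_{uv}=0$
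between groups. Take $D=\lfloor S/(2\delta+2)\rfloor=\Theta(S/\log S)$. The span
is at most $S$ and there are at most $S^{b+2}$ tasks.

Follow the truncated run for $\Delta/8$ steps, but stop just before any step that
would bring the number of launches of tasks of generation $g$ above $bM/8$.
Aborter feedback can be simulated by queries. Go through the launched tasks in
commit order, and query each against those that committed before it in this step,
in order, until an edge is found. A task that is still pending then lies on at
most one found edge per launch.

Let $X$ be the set of tasks of the generation that are still pending and have
been launched at most $b$ times. A step commits at most one non-key per group, so
at most $M/8$ non-keys have committed. At most $M/8$ tasks have been launched
more than $b$ times. Hence $|X|\ge M/8$ with probability $1-o(1)$. Since
$M\theta^b=\Delta\to\infty$, Lemma~\ref{lem:hide} shows that a key is still
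pending with probability $1-o(1)$.

In that case, in the true run either $\tau_g>\Delta/8$, or the number $W_g$ of
launches of tasks of generation $g$ exceeds $bM/8$. By Markov's inequality,
\[
\frac{8\E\tau_g}{\Delta}+\frac{8\E W_g}{bM}\ge1-o(1).
\]
Sum over $g$ and use $\E W\le DM/(1-\rho)\le bDM/16$. This gives
$\E T\ge(1/16-o(1))D\Delta=\Omega(S^2/\log S)$.
\end{proof}

Under full feedback, a single large step exposes the keys. A limit of $P$ tasks
per step prevents this. We choose the density so that a launch reveals about
$\sqrt{\log P}$ edges at a task. Then few tasks commit, and yet almost
$\sqrt{\log P}$ launches per task are needed to expose every key.

\begin{proof}[Proof of Theorem~\ref{thm:cap}(ii)]
Let $\ell=\lceil\ln P\rceil$ and
\[
D=\ell^{a+2},\quad M=PD,\quad N=DM,\quad q_{uv}=q=\frac{\sqrt\ell}{P},\quad
d=qM=D\sqrt\ell,\quad\theta=\frac1d.
\]
By~\eqref{eq:chernoff}, all degrees are at most $\Delta=2d$ with probability
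$1-o(1)$. So we may take $S=O(\ell^{a+3})$, whereas $N/P=\ell^{2a+4}$ and
$\ln N=(1+o(1))\ell$. Thus $S\log^aN\le N/P$ for large $P$.

Let $\alpha=\lceil2(\ln d)/q\rceil+1$. The expected number of independent sets of
$\alpha$ non-keys is at most
\[
\binom M\alpha(1-q)^{\binom\alpha2}\le\Bigl(\frac{eM}{\alpha d}\Bigr)^{\alpha}
\le\Bigl(\frac e{2\ln d}\Bigr)^{\alpha}=o(1).
\]
So with probability $1-o(1)$, no step commits more than $3(\ln d)/q$ non-keys of
the generation. Follow the truncated run for $\tau=\lfloor d/(64\ln d)\rfloor$
steps. At most $3M/64$ non-keys then commit.

Full feedback is simulated by fewer than $P^2/2$ queries per step. A pair that
has not been queried before is an edge with conditional probability at most $q$.
The expected number of endpoints of found edges is therefore at most
\[
\tau P^2q\le\frac{M\ell}{64\ln d}.
\]
Put $b=\ell/(2\ln d)$. The expected number of tasks on more than $b$ found edges
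is at most $M/32$, so with probability at least $3/4$ there are at most $M/8$ of
them.

Let $X$ be the set of pending tasks of the generation that lie on at most $b$
found edges. Then $|X|\ge M/8$ with probability at least $3/4-o(1)$. Since
$M\theta^b=Me^{-\ell/2}\to\infty$, Lemma~\ref{lem:hide} gives
$\Pr[\tau_g>\tau]\ge3/4-o(1)$. Therefore
\[
\E T\ge\frac{D\tau}2=\Omega\Bigl(\frac{D^2\sqrt\ell}{\ln d}\Bigr)
=\Omega\Bigl(\frac NP\cdot\frac{\sqrt{\log N}}{\log\log N}\Bigr).\qedhere
\]
\end{proof}

\section{Controlling the Allocation}
\label{sec:upper}

We now match the three lower bounds. We will use a simple variant of the
Tur\'an-type estimate of~\cite{VP}.

\begin{lemma}\label{lem:sample}
Let a step launch a uniformly random $m$-subset of a set $V$ of pending tasks. A
task of $V$ with $d$ neighbors in $V$ commits with probability at least
$1/(|V|/m+d)$. If $V$ induces a graph of average degree $\bar d$, the expected
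number of commits is at least $m/(1+\bar dm/|V|)$.
\end{lemma}
\begin{proof}
The task is launched with probability $m/|V|$. Given this, the number $Y$ of its
launched neighbors has mean at most $dm/|V|$. It precedes all of them with
probability $\E[1/(1+Y)]\ge1/(1+dm/|V|)$, by Jensen's inequality. Summing over
$V$ and applying Jensen's inequality again gives the second claim.
\end{proof}

\subsection{Analysis of Recurrence A}
\label{sec:recA}

Recurrence~A of~\cite{VP} is $m_{t+1}=(1-r_t+\rho)m_t$. We apply it at every
step, and carry over whatever part of the allocation is unused because of
rounding or a lack of tasks. Let $x_1=1$. At step $t$, launch $m_t$ uniformly
random pending tasks, where
\begin{equation}\label{eq:recA}
m_t=\min\{\lfloor x_t\rfloor,n_t\},\qquad x_{t+1}=x_t+\rho m_t-k_t.
\end{equation}
This controller uses only the number of aborts.

\begin{theorem}\label{thm:recA}
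Let $P=\infty$. Under~\eqref{eq:recA}, every execution has at most $\rho W$
aborts. If the program always has at most $N$ tasks and degrees at most $\Delta$,
then with probability at least $1-1/N$ all latencies are
$O_\rho((\Delta+1)\log N)$.
\end{theorem}
\begin{proof}
Since $k_t\le m_t-1$, we have $x_t\ge1$ for all $t$. Summing~\eqref{eq:recA}
gives $\sum_tk_t=\rho W+1-x_{T+1}\le\rho W$. Also $x_{t+1}-x_t$ is at most the
number of commits in step $t$, so $x_t\le N+1$.

Write $x_{t+1}/x_t=1+\phi(\rho-r_t)$ with $\phi=m_t/x_t\le1$. This quotient is
always at least $\rho$. Let $\gamma=\rho^2/6$, and call step $t$ \emph{small} if
$m_t<\gamma n_t/(\Delta+1)$ and \emph{large} otherwise. In what follows,
expectations are conditional on the past.

In a small step $m_t=\lfloor x_t\rfloor$, so $\phi\ge1/2$.
Lemma~\ref{lem:sample} gives $\E r_t\le\Delta m_t/n_t\le\gamma$. As $x_t/x_{t+1}$
is a convex function of $r_t\in[0,1]$,
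\[
\E\frac{x_t}{x_{t+1}}\le\frac1{1+\rho/2}+\frac{\E r_t}\rho
\le1-\frac\rho3+\frac\rho6=1-\frac\rho6.
\]
In a large step, by Lemma~\ref{lem:sample}, each pending task commits with
probability at least $\beta=\gamma/(2\Delta+2)$.

Fix a task $v$ and let $\lambda=\beta/(2\ln(e/\rho))\le1$. From the creation of
$v$ on, let $Z_t=x_t^{-\lambda}$ while $v$ is pending and $Z_t=0$ afterwards. In
a small step, Jensen's inequality gives $\E Z_{t+1}\le(1-\rho/6)^\lambda Z_t$. In
a large step, $\E Z_{t+1}\le(1-\beta)\rho^{-\lambda}Z_t\le e^{-\beta/2}Z_t$. In
both cases $\E Z_{t+1}\le e^{-\lambda\rho/6}Z_t$.

Initially $Z_t\le1$, and $Z_t\ge1/(N+1)$ while $v$ is pending. So the latency of
$v$ exceeds $\tau$ with probability at most $(N+1)e^{-\lambda\rho\tau/6}$. A
union bound over the tasks completes the proof.
\end{proof}

In an $(N,S)$-program, degrees are less than $S$ and chains have at most $S$
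tasks. Since $T\le N$ always, Theorem~\ref{thm:recA} gives the upper bounds in
Theorem~\ref{thm:threshold}(ii) and~(iii).

\subsection{Conflict Ratios Above One Half}
\label{sec:calendar}

To beat the quadratic bound, a task of small degree must not be held up by
contention elsewhere in the graph. We therefore launch every new task promptly,
together with a thin sample of the waiting tasks. What it sees in this one launch
tells it how long to wait.

Fix $0<\eps\le1/2$, and let $L=\lceil6\ln(3N^2/\eps)\rceil$ and
$C=\lceil12L/\eps\rceil$. The execution is divided into phases. At the start of a
phase, a pending task is \emph{fresh} if it has never been launched, and
\emph{asleep} otherwise. A sleeping task $u$ has a \emph{deadline} $e_u$ and a
\emph{wake-up phase} $s_u\le e_u$. Tasks created during a phase are left alone
until the next one.

\begin{algo}[phase $i$]\label{alg:calendar}\mbox{}
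\begin{enumerate}
\item \emph{Inspect.} Choose each sleeping task $u$ as a \emph{probe},
independently with probability $\eps/(e_u-i+1)$. Launch the probes and all the
fresh tasks in one step.
\item \emph{Book.} For each fresh task $v$ that aborted, let $f_v$ be the number
of its older fresh neighbors. Let $w_v$ be the least positive integer such that
$w_v\ge\eps f_v/L$ and fewer than $L$ probes adjacent to $v$ have deadline
$i+w_v$ or later. Put $v$ to sleep with $e_v=i+2w_v-1$ and with $s_v$ drawn
uniformly from the \emph{window} $\{i+w_v,\dots,e_v\}$.
\item \emph{Try.} The pending tasks $u$ with $s_u=i$ are \emph{due}. Assign them
independently and uniformly to $\lceil C/\eps\rceil$ sets, and launch these sets
in turn.
\item \emph{Repair.} Launch in one step all the tasks that aborted in stage~3.
Color those that abort again greedily, oldest first, using the edges just
observed. Launch the color classes in turn.
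\end{enumerate}
\end{algo}

No edge can appear inside a color class, so every due task commits by the end of
the phase.

\begin{theorem}\label{thm:calendar}
Let $P=\infty$ and let feedback be full. On every program with at most $N$ tasks,
Algorithm~\ref{alg:calendar} satisfies $\E W\le(2+6\eps)\E n$. With probability
at least $1-1/N$, every task $v$ has latency
\[
O\bigl(d_v/\eps+\eps^{-2}\log(N/\eps)\bigr).
\]
\end{theorem}

The proof rests on the following lemma. Call a task $v$ \emph{well booked} if
$w_v\le1+2\eps d_v/L$, and at most $C$ of the older tasks adjacent to $v$ at its
inspection have wake-up phase $s_v$.

\begin{lemma}\label{lem:book}
With probability at least $1-\eps/N$, every task that is put to sleep is well
booked.
\end{lemma}
\begin{proof}
Let $v$ be fresh in phase $i$, and condition on the history before this phase.
Let $A$ be the set of sleeping neighbors of $v$. For $s\ge i$, let $Y(s)$ be the
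number of probes in $A$ with deadline at least $s$. Its mean is
\[
\mu(s)=\sum_{u\in A:\ e_u\ge s}\frac{\eps}{e_u-i+1}.
\]
The function $\mu$ is non-increasing, and
$\sum_{s\ge i}\mu(s)=\eps|A|\le\eps d_v$.

\emph{The wait is short.} Let $s'\ge i$ be the first phase with $\mu(s')\le L/2$.
Then $s'-i\le2\eps d_v/L$. By~\eqref{eq:chernoff}, $Y(s')<L$ except with
probability $e^{-L/6}$. In that case every positive integer that is at least
$\max\{s'-i,\eps f_v/L\}$ meets the conditions of stage~2, so
$w_v\le1+2\eps d_v/L$.

\emph{The window is lightly loaded.} Let $s''$ be the last phase with
$\mu(s'')\ge2L$, if there is one. By~\eqref{eq:chernoff}, $Y(s'')\ge L$ except
with probability $e^{-L/4}$. In that case $i+w_v>s''$. Whether or not $s''$
exists, we then have $\mu(s)<2L$ throughout the window of $v$.

\emph{Few neighbors wake up with $v$.} Now condition on the history up to the
choice of the windows in phase $i$, without exposing the wake-up phases of the
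tasks that are still pending. This history depends on such a phase $s_u$ only
through the fact that $s_u\ge i$. So these phases are independent, and each is
uniform on the part of its window from $i$ on. That part has
$\min\{w_u,e_u-i+1\}\ge(e_u-i+1)/2$ elements. Hence
\begin{equation}\label{eq:density}
\Pr[s_u=s]\le\frac2{e_u-i+1}\quad\text{for }s\le e_u,
\end{equation}
and the probability is zero for $s>e_u$.

Condition also on $s_v=s$. By~\eqref{eq:density}, the expected number of tasks of
$A$ that wake up in phase $s$ is at most $2\mu(s)/\eps\le4L/\eps$. An older fresh
neighbor wakes up in phase $s$ with probability at most $2/(s-i+1)\le2/w_v$. The
expected number of these is thus at most $2f_v/w_v\le2L/\eps$. The total mean is
at most $C/2$, so the number exceeds $C$ with probability at most
$e^{-C/6}\le e^{-L/6}$.

A union bound over the three events and the at most $N$ tasks gives failure
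probability at most $3Ne^{-L/6}\le\eps/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calendar}]
Call a phase \emph{sparse} if, at the start of stage~3, every due task has at
most $C$ older due neighbors. A sparse phase uses at most $C+1$ colors, and so
takes $O(L/\eps^2)$ steps. If all tasks are well booked, all phases are sparse.
A task $v$ that is put to sleep is then pending during at most
$2w_v+1\le3+4\eps d_v/L$ phases, and any other task during at most two. This
gives the latency bound.

For the work, each task is launched once while fresh and at most once in stage~3.
A task $u$ put to sleep in phase $i$ has $s_u\ge j$ with probability at most
$(e_u-j+1)/w_u$. The expected number of times that it is a probe is therefore at
most
\[
\sum_{j=i+1}^{e_u}\frac{e_u-j+1}{w_u}\cdot\frac{\eps}{e_u-j+1}\le2\eps.
\]

In a sparse phase with due set $X$, there are at most $C|X|$ edges inside $X$.
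Every abort in stage~3 can be charged to a different edge whose ends are assigned
to the same set. So the expected number of these aborts is at most $\eps|X|$.
Phases that are not sparse occur with probability at most $\eps/N$, and account
for at most $N$ such aborts in total. The expected number of aborts in stage~3,
over all phases, is thus at most $\eps\E n+\eps\le2\eps\E n$. Each of them causes
at most two launches in stage~4. Altogether $\E W\le(2+2\eps+4\eps)\E n$.
\end{proof}

If $\rho>1/2$, we can choose $\eps$ with $1-1/(2+6\eps)\le\rho$. Adding the
latencies on the critical chain gives $\E T=O_\rho(S+D\log N)$, where $D\le S$
bounds the number of tasks in a chain. This completes the proof of
Theorem~\ref{thm:threshold}.

\subsection{Scheduling on a Bounded Number of Processors}
\label{sec:pools}

Algorithm~\ref{alg:calendar} may launch very many tasks in one step. With only
$P$ processors, we instead sort the tasks into pools by their contention. The
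sorting uses repeated small tests, and we balance its cost against that of the
conflicts left inside a pool.

The case $P=1$ is trivial, so let $P\ge2$. Set
\[
h=\lfloor P/2\rfloor,\quad J=\lceil\log_2N\rceil,\quad
g=\lceil\log_2(J+1)\rceil,\quad L=\lceil24\ln N\rceil,\quad
R=\bigl\lceil\sqrt{L/g}\,\bigr\rceil,\quad c=L/R.
\]
Then $1\le c\le\sqrt{Lg}$ and $gR\le2\sqrt{Lg}$. New tasks wait in a queue. There
are \emph{pools} $V_0,\dots,V_J$, and pool $V_j$ has \emph{scale}
$\sigma_j=2^jJ$. Committed tasks are dropped from the pools. Each iteration of
the scheduler starts with $|V_j|\le h\sigma_j$ for all $j$, and handles a batch
$B$ of at most $hJ$ tasks.

A \emph{test at level $j$} of a set $Q\subseteq B$ with $|Q|\le h$ works as
follows. List the tasks of $V_j\cup B$ and pad the list with blanks to length
$2h\sigma_j$. In each of $R$ steps, draw $h$ entries uniformly with replacement,
and launch the pending tasks that were drawn together with those of $Q$. The test
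is \emph{positive} for $v\in Q$ if at least $L$ of the $hR$ draws gave a current
neighbor of $v$, and \emph{negative} otherwise.

\begin{algo}[one iteration]\label{alg:pools}\mbox{}
\begin{enumerate}
\item \emph{Place.} Let $B$ be the $hJ$ oldest tasks of the queue, or the whole
queue if it is shorter. Each task of $B$ starts with $(lo,hi)=(-1,J)$. While it
is pending and $hi-lo>1$, it is tested at level $j=\lfloor(lo+hi)/2\rfloor$. A
positive result sets $lo=j$ and a negative one sets $hi=j$. When all the searches
are over, each remaining task of $B$ joins its pool $V_{hi}$.
\item \emph{Drain.} While some pool has $|V_j|>h\sigma_j$, launch $h$ uniformly
random tasks of that pool.
\item \emph{Sweep.} For each pool in turn, launch $\min\{h,|V_j|\}$ uniformly
random tasks of it.
\end{enumerate}
\end{algo}

The searches advance together in at most $g$ rounds. In each round, the tasks
that ask for the same level are tested in groups of at most $h$. This takes at
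most $|B|/h+J\le2J$ tests. Apart from draining, an iteration therefore takes at
most
\begin{equation}\label{eq:iteration}
2JgR+J+1=O(J\sqrt{Lg})
\end{equation}
steps.

The test results need not be monotone in the level. The search only has to find a
negative level directly above a positive one, as the next lemma shows.

\begin{lemma}\label{lem:pools}
With probability at least $1-2/N^2$, the following hold throughout the execution
for every $j$.
\begin{enumerate}
\item[(a)] The pool $V_j$ induces a graph of average degree at most $8c\sigma_j$.
\item[(b)] Every $v\in V_j$ satisfies $\sigma_j\le J+2d_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a test of $v$ at level $j$ after which $v$ is still pending. The number
of neighbors of $v$ in the list can only decrease during the test. Call the
result an \emph{error} if it is positive although this number was at most
$c\sigma_j$ at the start, or negative although it is at least $4c\sigma_j$ at the
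end.

In the first case, every draw gives a neighbor with conditional probability at
most $c/(2h)$. In the second case, every draw does so with conditional
probability at least $2c/h$. We can therefore couple the count with a binomial
variable of mean $L/2$ or $2L$, respectively. By~\eqref{eq:chernoff}, an error
has probability at most $2e^{-L/6}\le2N^{-4}$. There are at most $Ng\le N^2$
results, so with probability at least $1-2/N^2$ none is an error.

Suppose that no error has occurred, and let $v$ join $V_j$. If $j<J$, its test at
level $j$ was negative. So $v$ has at most $4c\sigma_j$ neighbors among the tasks
that joined $V_j$ in the same iteration or an earlier one. For $j=J$ this holds
because $\sigma_J\ge N$. No edges are added later between these tasks, and (a)
follows. If $j\ge1$, the test of $v$ at level $j-1$ was positive, so
$d_v>c\sigma_{j-1}\ge\sigma_j/2$. Since $\sigma_0=J$, this gives (b).
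\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(i)]
We count the steps taken before the first error. Later steps add $O(1)$ to
$\E T$, because $T\le N$.

In a draining step $|V_j|>h\sigma_j$. By Lemmas~\ref{lem:sample}
and~\ref{lem:pools}(a), its conditional expected number of commits is at least
$h/(1+8c)$. There are at most $N$ commits, so the expected number of draining
steps is at most
\[
(1+8c)N/h=O(\sqrt{Lg}\,N/P).
\]

In a sweep $|V_j|\le h\sigma_j$. By Lemma~\ref{lem:sample}, a task $v\in V_j$
with current degree $d$ commits with conditional probability at least
$1/(\sigma_j+d)$. Fix an integer $0\le\delta<N$. By Lemma~\ref{lem:pools}(b), the
probability that $d_v\le\delta$ and that $v$ survives
$\lceil3(J+3\delta)\ln N\rceil$ sweeps in its pool, all before the first error,
is at most $N^{-3}$. Take a union bound over $v$ and $\delta$. With probability
at least $1-1/N$, every task $v$ spends $O((J+d_v)\log N)$ iterations in its pool
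before the first error. The exceptional event again adds $O(1)$ to $\E T$.

Call an iteration \emph{full} if $|B|=hJ$. There are at most $N/(hJ)$ of these.
Every other iteration empties the queue. So in such an iteration, the task of the
critical chain that is pending at its start belongs to the batch or to a pool.
The number of these iterations is therefore at most the sum of
$O((J+d_v)\log N)$ over the critical chain, which is $O(S\log^2N)$.
By~\eqref{eq:iteration},
\[
\E T=O\Bigl(J\sqrt{Lg}\Bigl(\frac N{hJ}+S\log^2N\Bigr)+\sqrt{Lg}\,\frac NP\Bigr)
=O\Bigl(\sqrt{Lg}\Bigl(\frac NP+S\log^3N\Bigr)\Bigr),
\]
and $Lg=O(\log N\log\log N)$.
\end{proof}

\begin{remark}
The loss in Theorem~\ref{thm:cap} comes from the limit on the number of tasks in
flight. Suppose that $P$ processors could run a step of $m$ tasks in time
$\lceil m/P\rceil$ and still detect all the conflicts among them. Then
Algorithm~\ref{alg:calendar} would take expected time at most
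$\E W/P+\E T\le(2+6\eps)N/P+O_\eps(S\log N)$.
\end{remark}

\section{Conclusions and Future Work}

In the model studied here, the target conflict ratio decides the exponent of the
worst-case running time. In the range recommended in~\cite{VP}, uniform sampling
under a simple recurrence is within a logarithmic factor of every other
scheduler. Time nearly linear in the span requires letting about half of the
launches abort, and observing more than which task defeated which. On a bounded
number of processors, optimism costs a factor $(\log N)^{1/2+o(1)}$ in speedup.

Several questions remain. We have not treated the critical value $\rho=1/2$. The
bounds in Theorem~\ref{thm:threshold} differ by logarithmic factors, and the two
factors on $N/P$ in Theorem~\ref{thm:cap} differ by $(\log\log N)^{3/2}$. Our
hard programs create a task when the last of many predecessors commits, so better
bounds may hold when every task has a parent that is fixed in advance. The
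ordered algorithms singled out in~\cite{VP} are not covered, and the new
schedulers have not been evaluated experimentally.

\end{document}
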